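# Differentially Private Distributed Aggregative Games Under Message-Dependent Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $\varepsilon$-differentially private aggregative games, with $\varepsilon\le1$, in which communication delays are chosen by an adversary that reads every message but alters none. At any time, each of $V$ agents may have been waiting more than $D$ rounds for a fraction $\alpha\le1/2$ of the agents. For large $V$, we prove that the minimax error of averaging vectors from the unit ball of $\mathbb R^m$ in $T\ge D$ rounds is, up to absolute constants,
$$\min\Big\{1,\ \alpha+\frac1\varepsilon\sqrt{\frac mV}+\frac\alpha\varepsilon\sqrt{\frac DT}\Big\}.$$
The same rate governs Nash equilibrium seeking in smooth strongly monotone games with fixed conditioning, once $T\gtrsim D\ln V$. Algorithms that add up per-round privacy losses cannot obtain the factor $\sqrt{D/T}$. We prove two further results for games with Lipschitz, stable responses. If costs are i.i.d. and hidden from the adversary, the first term $\alpha$ disappears at a polylogarithmic price, which no deterministic algorithm achieves. If costs vary over time, we determine the minimax tracking error up to constants and an additive $O(\sqrt{m/V})$.

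## I. Introduction

In an aggregative game, each player's cost depends on its own action and on a population average. Cournot markets, demand response and congestion control have this form. Without a coordinator, the players estimate the average by exchanging messages [2]. Since the messages reveal their costs, many algorithms add noise to obtain differential privacy [4]–[6].

Odeyomi, Ogunfunmi and Laba [1] combine this concern with delays that vary over time and across agents. Their agents face curious neighbors and must update without waiting for late packets, and they draw attention to the coupling between privacy and delay. Private consensus with delays is studied in [7].

To our knowledge, this literature does not consider delays that react to the noise. Yet a curious neighbor who reads a packet may also be the one relaying it. It can forward packets with negative noise and hold those with positive noise, imitating congestion. The received noise is then no longer centered. Privacy requires noise of size $1/\varepsilon$, so holding a fraction $\alpha$ of the packets can shift the average by $\alpha/\varepsilon$, however large the population.

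The closest results concern protocols with one message per agent. Cheu, Smith and Ullman [8] show that forging a fraction $\alpha$ of locally private messages forces error $\Omega(\alpha/\varepsilon)$. Acharya, Sun and Zhang [9] let the adversary read the messages before rewriting them. Ma et al. [10] study non-private samples that go missing depending on their values. Without an adversary, the optimal private error is $\sqrt{m/V}/\varepsilon$, and interaction does not improve it [11], [12]. Table I summarizes the comparison.

We determine how much harm delays alone can do, and how much of it additional rounds can undo. The contributions are the following.

- **The optimal rate.** We find the minimax error of private aggregation over all interactive algorithms (Theorem 1). It carries over to smooth strongly monotone games when $T\gtrsim D\ln V$ (Theorem 2). Per-round privacy accounting leaves error of order $\min\{1,\alpha/\varepsilon\}$, up to $O(1/V)$, for every horizon (Corollary 1).
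- **Noise as a defense.** With i.i.d. costs hidden from the adversary, and stable responses, the equilibrium can be found to accuracy $\tilde O(\sqrt{m/V}/\varepsilon)$ in $O(DV)$ rounds, even if half of the agents are silenced adaptively (Theorem 3). Deterministic algorithms then have constant error.
- **Online games.** With stable responses and a path-length budget, we give upper and lower bounds on the tracking error that match up to constants and an additive $O(\sqrt{m/V})$ (Theorem 4).

Several ingredients come from other areas. Gradual release of a secret through biased coins goes back to [13]. The square-root martingale argument is modeled on the fail-stop coin-flipping bound of [14], and limiting a scheduler to one hidden vote per process is familiar from randomized consensus [15]. Our stopping rule is related to privacy filters [16]. We also use Krivine's rounding [17], [18], a sparse Fano construction as in [19], and amplification by sampling [20]. That privacy can limit selection bias is the theme of [21].

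Section II gives preliminaries and Section III formulates the problem. Section IV presents the algorithms, Section V the results and Section VI an example. Section VII concludes. Proofs are in the appendices.

**Table I. Related models**

| Work | Adversary | Protocols | Error due to the adversary |
|---|---|---|---|
| [1] | eavesdrops; all delays bounded | multi-round | no lower bound |
| [8] | forges $\alpha V$ messages | one message | $\tilde\Theta(\alpha/\varepsilon)$ for Euclidean means |
| [9] | reads, then rewrites $\alpha V$ messages | one message | $\tilde\Theta(\alpha\sqrt k/\varepsilon)$ for laws on $k$ symbols |
| This paper | reads, then delays | fully interactive | $\Theta(\alpha+\frac\alpha\varepsilon\sqrt{D/T})$ |

## II. Preliminaries

### A. Notations

The Euclidean norm is $|\cdot|$, the unit ball of $\mathbb R^m$ is $\mathbb B$, and $\Pi$ denotes Euclidean projection. Throughout, $0<\varepsilon\le1$, the number of agents $V$ exceeds a large absolute constant, and
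$$\sigma=\sqrt{m/V}.$$
The constants $c,C>0$ may change from line to line. In statements about games they may depend on the parameters $\mu,G$ below. Elsewhere they are absolute.

### B. Communication Network

Agents have identifiers and a common clock. In round $t=0,1,\dots$, each agent receives packets, acts, and broadcasts a packet. The round-$t$ packet of agent $j$ reaches agent $i\ne j$ after an end-to-end delay $\tau_{ij}(t)\in\{1,2,\dots,\infty\}$. Agents know their own packets.

A *scheduler* chooses the deliveries of each round, possibly at random, after reading all earlier packets. The *transcript* consists of all packets, all delivery decisions and any public randomness.

An algorithm draws each packet and output from a law determined by the agent's data so far, the packets it has sent and received, and the public randomness. Algorithms with hidden random states take this form after conditioning.

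### C. A Representation of Inner Products

**Lemma 1 (Krivine [17]; see [18]).** There are a probability space $(\mathcal Y,\gamma)$ and $\{\pm1\}$-valued functions $A(u,y)$ and $B(e,y)$, indexed by unit vectors $u,e\in\mathbb R^{m+2}$, such that
$$\mathbb E_\gamma A(u,Y)=\mathbb E_\gamma B(e,Y)=0,\qquad \mathbb E_\gamma[A(u,Y)B(e,Y)]=\kappa\langle u,e\rangle,$$
where $\kappa=\frac2\pi\ln(1+\sqrt2)>\frac12$.

Fix a $\frac12$-net $\mathcal N$ of the unit sphere of $\mathbb R^{m+2}$ with $|\mathcal N|\le5^{m+2}$. Then $|U|\le2\max_{e\in\mathcal N}|\langle U,e\rangle|$ for all $U$.

## III. Problem Formulation

Agent $i$ chooses $x_i$ in a nonempty compact convex set $\Omega_i\subseteq\mathbb B$. The aggregate is $\Psi(x)=\frac1V\sum_j\psi_j(x_j)$, where each $\psi_j:\Omega_j\to\mathbb B$ is continuously differentiable and 1-Lipschitz. The private cost $F_{i,t}(x_i,\Psi(x))$ is continuously differentiable, and convex in $x_i$ for fixed $x_{-i}$. Put
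$$g_{i,t}(x_i,z)=\nabla_1F_{i,t}(x_i,z)+\tfrac1V\nabla\psi_i(x_i)^{\mathsf T}\nabla_2F_{i,t}(x_i,z).$$
A profile is a Nash equilibrium exactly when, with $z=\Psi(x)$, every agent satisfies
$$\langle g_{i,t}(x_i,z),y-x_i\rangle\ge0\quad\text{for all }y\in\Omega_i.\tag{1}$$
We write $x^*(t)$ for the equilibrium and $z^*(t)=\Psi(x^*(t))$. For a fixed game we omit $t$, and each agent knows its cost from the start.

The basic subproblem is *aggregation*: agent $j$ holds $\xi_j\in\mathbb B$, and every agent must estimate $\bar\xi=\frac1V\sum_j\xi_j$.

### A. Assumptions on the Game

Fix $0<\mu\le1\le G$. Each theorem about games uses one of the following assumptions.

**Assumption 1 (strong monotonicity).** The map $x\mapsto(g_i(x_i,\Psi(x)))_i$ is $\mu$-strongly monotone. On $\Omega_i\times\mathbb B$,
$$|g_i(x_i,z)-g_i(x_i',z')|\le G(|x_i-x_i'|+|z-z'|).$$

**Assumption 2 (stable responses).** For each $z\in\mathbb B$, (1) has a unique solution $\varphi_{i,t}(z)$, which is $G$-Lipschitz in $z$. The mean response $\Phi_t=\frac1V\sum_i\psi_i\circ\varphi_{i,t}$ satisfies
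$$\langle\Phi_t(z)-\Phi_t(z'),z-z'\rangle\le(1-\mu)|z-z'|^2.$$

The last condition covers contractive mean responses and decreasing ones. It makes $I-\Phi_t$ $\mu$-strongly monotone, and this map is $(1+G)$-Lipschitz. Hence, with $\beta=\mu/(1+G)^2$, the map
$$M_t=(1-\beta)I+\beta\Phi_t\tag{2}$$
contracts $\mathbb B$ toward $z^*(t)$ with factor $q=(1-\beta\mu)^{1/2}<1$. Such relaxed iterations are standard [3].

**Example 1 (Nash–Cournot game).** Let $\Omega_i=\mathbb B$ and $\psi_i(x_i)=x_i$. For a private parameter $\xi_i\in\mathbb B$, let
$$F_i(x_i,z)=\big(\tfrac12-\tfrac1{4V}\big)|x_i|^2+\tfrac12\langle x_i,z-\xi_i\rangle.$$
Then $g_i=x_i+(z-\xi_i)/2$ and $\varphi_i(z)=(\xi_i-z)/2$. Both assumptions hold with $\mu=G=1$, and
$$x_i^*=\xi_i/2-\bar\xi/6.\tag{3}$$

### B. Differential Privacy

**Definition 1.** An algorithm is *$\varepsilon$-private* if, for every fixed scheduler, the probability of any event of the transcript changes by a factor of at most $e^\varepsilon$ between adjacent instances.

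For aggregation and fixed games, adjacent instances differ in one agent's entire data. For online games they differ in one function $F_{i,t}$, as in [1], and privacy must hold whatever the path length. Actions are not part of the transcript.

**Definition 2.** An algorithm is *additively $\varepsilon$-private* if there are fixed numbers $\varepsilon_t$ with $\sum_t\varepsilon_t\le\varepsilon$ such that, given any history, changing an agent's data changes the law of its round-$t$ packet by a factor of at most $e^{\varepsilon_t}$.

This is the usual accounting for Laplace noise, used for instance in [1, Theorem 2].

### C. Message-Dependent Delays

Fix integers $D\ge1$ and $0\le f\le V/2$, and put $\alpha=f/V$. The following is assumed throughout.

**Assumption 3.** For every $i$ and $t$, at most $f$ agents have a packet sent by round $t-D$ that has not reached $i$ by round $t$.

The late agents may differ across receivers and change over time.

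**Remark 1.** Consider a time-varying unbalanced graph that is strongly connected over windows of length $B_0$, with link delays at most $\tau_0$, as in [1]. Forwarding gives Assumption 3 with $f=0$ and $D=O(V(B_0+\tau_0))$. Allowing $f>0$ lets $D$ describe the typical delay instead of the worst one. Our lower bounds hold even on the complete graph.

**Assumption 4 (online games only).** Communication delays are at most $\tilde\tau\in\{D,D+1,\dots,\infty\}$. Agent $i$ learns the function $F_{i,t}$ in round $t+\tau_i(t)$, where $1\le\tau_i(t)\le D$. For a known $P\ge1$,
$$\frac1V\sum_{i}\sum_{t=0}^{T-2}|x_i^*(t+1)-x_i^*(t)|\le P.$$
We call $v=P/T$ the drift.

The *minimax error* is the infimum, over $\varepsilon$-private algorithms, of the supremum of the error over admissible instances and schedulers. Algorithms may use the parameters in the assumptions.

## IV. Algorithm Design

### A. Aggregation

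Each sender spreads its information over $R$ weak packets. A receiver decides whether a packet will count *before that packet is drawn*: it counts only if all earlier packets from the same sender have arrived. The scheduler can therefore remove at most $f$ counted packets out of about $VR$.

For $\xi\in\mathbb B$, define the unit vector
$$u(\xi)=\tfrac1{\sqrt2}\big(1,\ \xi,\ \sqrt{1-|\xi|^2}\big)\in\mathbb R^{m+2}.$$

> **Algorithm 1: Gradual private aggregation at agent $i$**
>
> **Parameters:** $\varepsilon$, $R$, and an integer $K$, by default $\lceil\sqrt{2R}\rceil$.
>
> 1. Set $\eta=\varepsilon/(3K)$, $u_i=u(\xi_i)$ and $S_{i,0}=0$.
> 2. For $r=1,\dots,R$, in round $(r-1)D$:
>    - Set $w_{ij,r}=1$ if packets $1,\dots,r-1$ of agent $j$ have all arrived, and $w_{ij,r}=0$ otherwise.
>    - Set $h_{i,r}=\eta\,\mathbf 1\{|S_{i,r-1}|<K\}/(1+\eta S_{i,r-1})$.
>    - Draw $Y_{i,r}$ from $(1+h_{i,r}A(u_i,y))\,\gamma(dy)$ and broadcast $(B(e,Y_{i,r}))_{e\in\mathcal N}$.
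>    - Set $S_{i,r}=S_{i,r-1}+\mathbf 1\{|S_{i,r-1}|<K\}A(u_i,Y_{i,r})$.
> 3. In round $RD$, let $Z_i(e)$ be the sum of $w_{ij,r}B(e,Y_{j,r})$ over the packets received.
> 4. Choose $\hat U_i$ minimizing $\max_{e\in\mathcal N}|Z_i(e)-\kappa\langle U,e\rangle|$, with a fixed rule for ties.
> 5. Write the first $m+1$ coordinates of $\hat U_i$ as $(a,b)\in\mathbb R\times\mathbb R^m$. Output $z_i=\Pi_{\mathbb B}(b/a)$ if $a>0$, and $z_i=0$ otherwise.

Since $0\le h_{i,r}\le3\eta/2\le1/2$, the sampling law is well defined. The walk $S_i$ records the realized privacy loss. When it reaches $\pm K$, the agent switches to pure noise without announcing it. The walk moves only about $\sqrt R$ in $R$ steps, so each packet can have strength $\varepsilon/\sqrt R$ under pure privacy. No acknowledgments, mixing weights or out-degrees are needed.

### B. Equilibrium Seeking

The next algorithms make consecutive calls to Algorithm 1. For the first two, let $R=\lfloor T/D\rfloor$.

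**Algorithm 2 (fixed game).** Put
$$q_0=\Big(1-\frac{\mu^2}{4G^2}\Big)^{1/2},\qquad N=\lfloor R/2\rfloor,\qquad p_k=(1-\sqrt{q_0})\,q_0^{(N-k)/2}.$$
Start from any feasible $x^0$. For $k=1,\dots,N$, call Algorithm 1 on the inputs $\psi_i(x_i^{k-1})$, with budget $\varepsilon p_k$ and $\lceil Rp_k/2\rceil$ steps. From its output $z_{i,k}$, set
$$x_i^k=\Pi_{\Omega_i}\Big(x_i^{k-1}-\frac{\mu}{4G^2}\,g_i(x_i^{k-1},z_{i,k})\Big).$$
Output $x_i^N$. The calls use at most $R/2+N\le R$ steps.

**Algorithm 3 (random population).** Put $N=\lceil\ln V/\ln(1/q)\rceil$, $K=\lceil\sqrt{2R\ln V}\rceil$ and $z_{i,0}=0$. Make $N$ calls of $\lfloor R/N\rfloor$ steps with parameters $\varepsilon,K$, *without resetting the walks*. Call $k$ has inputs
$$(1-\beta)z_{i,k-1}+\beta\psi_i(\varphi_i(z_{i,k-1}))$$
and outputs $z_{i,k}$. Finally, output $\varphi_i(z_{i,N})$.

**Algorithm 4 (online game).** Divide time into epochs $I_k=\{ks,\dots,(k+1)s-1\}$, where $s$ is a multiple of $D$ chosen in Appendix F. Play arbitrarily in $I_0$ and $I_1$, and set $z_{i,2}=0$. In epoch $k\ge2$, play $\varphi_{i,(k-2)s}(z_{i,k})$. Draw a secret uniform time $t_i\in I_{k-2}$ and call Algorithm 1 on
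$$(1-\beta)z_{i,k}+\beta\psi_i(\varphi_{i,t_i}(z_{i,k})),$$
with $s/D$ steps and budget $\varepsilon'=\min\{1,\varepsilon s\}$. Its output is $z_{i,k+1}$. The required costs are known because $s\ge D$.

## V. Theoretical Results

In analyzing our algorithms we include the variables $Y_{j,r}$ themselves in the transcript. This only strengthens the adversary.

### A. Error Analysis

**Lemma 2.** In Algorithm 1, allow each agent's input at each step to be a function of its own data and the transcript so far. Fix the data and put $L_{j,r}=1+\eta S_{j,r}\in[1-\frac\varepsilon3,1+\frac\varepsilon3]$.

(a) After $r$ steps, the transcript has density $\prod_jL_{j,r}$ relative to the run in which every $Y$ is drawn from $\gamma$. The factor $L_{j,r}$ depends only on the transcript and the data of agent $j$.

(b) The walks $S_j$ are i.i.d. For every function $H$,
$$\mathbb E[H(S_{j,r})/L_{j,r}]=\mathbb E H(S_r^\circ),$$
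where $S^\circ$ is a simple symmetric random walk stopped at $\pm K$.

**Lemma 3.** Let the agents' data be independent, possibly deterministic, and let the scheduler depend only on the transcript. Consider a call of $R$ steps, possibly continuing earlier walks. Let $\mathcal F_{r-1}$ be the transcript just before the draws of step $r$, and set
$$U_i=\sum_{j,r}w_{ij,r}\,\mathbb E[h_{j,r}u_j\mid\mathcal F_{r-1}].$$

(a) We have
$$(\mathbb E|\hat U_i-U_i|^2)^{1/2}\le C(\sqrt{mVR}+f),\qquad \mathbb E\max_i|\hat U_i-U_i|\le C\big(\sqrt{(m+\ln V)VR}+f\big).$$

(b) If the first $m+1$ coordinates of $\hat U_i$ are within $\delta$ of $\lambda(1,z)$, with $\lambda>0$ and $z\in\mathbb B$, then $|z_i-z|\le4\delta/\lambda$.

*Proof:* Both lemmas are proved in Appendix A.

For the lower bounds, fix $V/2\le n<V$. Agents $1,\dots,n$ are *candidates*. The others are *observers* and have input $0$.

**Lemma 4.** Consider any algorithm during a window of $s$ rounds that opens with no packet outstanding. Let $R\ge\max\{1,\lfloor(s-1)/D\rfloor\}$, $0<\varepsilon'\le1$ and $0<\Delta\le1/2$. Suppose that one of the following holds, where privacy refers to the inputs of this window.

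- (a) $\Delta\le\alpha$.
- (b) The algorithm is $\varepsilon'$-private and $\Delta\le\sigma/(4\varepsilon')$.
- (c) It is $\varepsilon'$-private and $\Delta\le\alpha/(8\varepsilon'\sqrt R)$.
- (d) It is additively $\varepsilon'$-private and $\Delta\le\alpha/(8\varepsilon')$.
- (e) It is deterministic and $\Delta\le\alpha/4$.

Then there is a random choice of inputs and scheduler under which every output $z$ of an observer in the window satisfies
$$\mathbb E|z-\bar\xi|\ge\Delta/128-32/V.\tag{4}$$
The scheduler obeys Assumption 3 and delivers everything outstanding in the first round after the window.

In case (a), at most $\Delta V$ inputs are nonzero. In the other cases a parameter $\theta\in\mathbb B$ is drawn first, and each candidate independently holds $\theta$ with probability $\Delta$ and $0$ otherwise. The scheduler then depends on $\theta$ but not on the realized inputs.

*Proof:* See Appendix B.

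In Theorems 1–3, put $R=\lfloor T/D\rfloor\ge1$ and
$$\rho(\varepsilon,R)=\alpha+\frac\sigma\varepsilon+\frac\alpha{\varepsilon\sqrt R}.$$

**Theorem 1 (aggregation).** For outputs due in round $T$, the minimax value of $\max_i\mathbb E|z_i-\bar\xi|$ is
$$\Theta\big(\min\{1,\rho(\varepsilon,R)\}\big).$$
Algorithm 1 attains this rate, also in root mean square.

*Proof:* See Appendix C.

**Theorem 2 (fixed games).** Under Assumption 1, if $R\ge C\ln V$, the minimax value of $\frac1V\sum_i\mathbb E|x_i(T)-x_i^*|$ is $\Theta(\min\{1,\rho(\varepsilon,R)\})$. Algorithm 2 attains it.

*Proof:* See Appendix D.

**Theorem 3 (random populations).** Let the agents share $\Omega$ and $\psi$. Let their costs be i.i.d. from an unknown law under which Assumption 2 holds almost surely. The scheduler knows the law but learns about the realized costs only through the transcript. Put
$$\rho_0=\frac\sigma\varepsilon+\frac\alpha{\varepsilon\sqrt R}.$$
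If $R\ge C\ln V$, the minimax value of $\max_i\mathbb E|x_i(T)-x_i^*|$ lies between $c\min\{1,\rho_0\}$ and $C(\ln V)^{3/2}\rho_0$. Algorithm 3 attains the upper bound.

**Corollary 1.** In the settings of Theorems 1–3, and for every $T$, an additively $\varepsilon$-private algorithm has worst-case error at least $c\min\{1,\alpha/\varepsilon\}-C/V$. In the setting of Theorem 3, a deterministic algorithm, with no privacy requirement, has worst-case error at least $c\alpha-C/V$.

*Proof:* Both statements are proved in Appendix E.

**Theorem 4 (online games).** Under Assumptions 2 and 4, let $\mathcal E^*$ be the minimax value of the tracking error
$$\mathcal E=\frac1{VT}\sum_{t=0}^{T-1}\sum_i\mathbb E|x_i(t)-x_i^*(t)|,$$
with cost sequences fixed in advance. Define
$$\rho_{\rm on}=\min\Bigg\{1,\ vD+\sqrt{\frac{v\sigma}\varepsilon}+\min\bigg\{v\tilde\tau,\ \alpha+\Big(\frac{\alpha^2Dv^3}{\varepsilon^2}\Big)^{1/5}\bigg\}\Bigg\}.$$
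Then
$$c\rho_{\rm on}-C\sigma\le\mathcal E^*\le C(\rho_{\rm on}+\sigma).$$
Algorithm 4 attains the upper bound.

*Proof:* See Appendix F.

**Remark 2.** The inner minimum compares waiting for every packet with proceeding without the late ones. If costs are $L$-Lipschitz in the agent's own action, the dynamic regret of [1] is at most $LVT\mathcal E$. Because of the term $\sigma$, the upper bound does not vanish for fixed $V$.

Some restriction on drift is necessary. In Example 1 the regret is at least $VT\mathcal E^2/2$, and Appendix F makes this linear in $T$ when $v=1$ and $V$ is large. The drift-free bound stated in [1, Theorem 1] therefore cannot hold in that generality.

**Remark 3.** The term $\alpha/(\varepsilon\sqrt R)$ comes entirely from reading the packets. For a schedule fixed in advance, take $R=1$ and let $w_{ij,1}$ indicate arrival. No counted packet is then missing, and the same proof gives error $O(\alpha+\sigma/\varepsilon)$.

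**Remark 4.** Algorithm 1 uses up to $5^{m+2}$ bits per packet. Appendix C also gives a version with $m+2$ real numbers per packet that decodes by summation. In Theorem 1 it multiplies only the last term of $\rho$, by $O(\sqrt{\ln(VR)})$.

### B. Privacy Analysis

**Theorem 5.** Algorithms 1–4 are $\varepsilon$-private under every scheduler, including those that violate Assumption 3. For Algorithm 4, the budget does not grow with the horizon.

*Proof:* See Appendix G.

## VI. An Illustrative Example

We specialize the theorems to Example 1 with $m=D=1$ and large $V$.

First let $\varepsilon=\alpha$ and $V\ge\alpha^{-4}$. Every additively private algorithm has constant worst-case error, however long it runs. A firm that runs Algorithm 1 and plays $\xi_i/2-z_i/6$ has error $O(\alpha+T^{-1/2})$.

Next let the $\xi_i$ be i.i.d., with $\varepsilon=1$, $f=\lfloor V/2\rfloor$ and $T=V$. Publishing the parameters in the clear gives constant worst-case error, because the scheduler sees whom to silence. Algorithm 3 has error $O(V^{-1/2}\ln^{3/2}V)$.

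Finally, let the equilibrium drift with $v=\alpha\le\varepsilon^{2/5}$ and $\tilde\tau=\infty$. As $V\to\infty$, the optimal tracking error is $\Theta(\alpha\varepsilon^{-2/5})$. The cost of privacy thus persists in an arbitrarily large market.

## VII. Conclusion

Delays that depend on message contents turn privacy noise into bias. Releasing information in $R$ steps, and deciding in advance which packets count, reduces this bias by a factor $\sqrt R$. No algorithm does better when all packets can be read. The logarithmic gap in Theorem 3 and the additive term in Theorem 4 remain open.

## Appendix A: Proofs of Lemmas 2 and 3

**Lemma 2.** The update rule gives
$$L_{j,r-1}\big(1+h_{j,r}A(u_j,Y_{j,r})\big)=L_{j,r}.$$
The conditional densities therefore telescope. The scheduler's factors are the same in both runs and cancel. This proves (a).

Given the past, an unstopped walk moves by $\pm1$ with probabilities $(1\pm h_{j,r})/2$, independently across agents. These probabilities depend only on $S_{j,r-1}$, so the walks are i.i.d. Markov chains. The probability of the realized move is $L_{j,r}/(2L_{j,r-1})$. Multiplying along a path proves (b). ∎

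**Lemma 3.** By Lemma 2(a), the data remain independent given the transcript. So the variables $Y_{j,r}$, $1\le j\le V$, are independent given $\mathcal F_{r-1}$. Lemma 1 gives
$$\mathbb E[B(e,Y_{j,r})\mid\mathcal F_{r-1}]=\kappa\big\langle\mathbb E[h_{j,r}u_j\mid\mathcal F_{r-1}],e\big\rangle.$$
Since $w_{ij,r}$ is $\mathcal F_{r-1}$-measurable,
$$X_i(e)=\sum_{j,r}w_{ij,r}B(e,Y_{j,r})-\kappa\langle U_i,e\rangle$$
is a sum of $VR$ martingale differences bounded by 2. Azuma's inequality gives
$$\mathbb P(|X_i(e)|>x)\le2\exp\big(-x^2/(8VR)\big).\tag{5}$$

At the end of the call, agent $i$ lacks packets from at most $f$ senders. If $r_0$ is the first missing index of sender $j$, then $w_{ij,r}=0$ for all $r>r_0$. Hence at most $f$ packets of weight 1 are missing, and
$$|Z_i(e)-\kappa\langle U_i,e\rangle|\le|X_i(e)|+f.$$
The minimality of $\hat U_i$ and the net inequality yield
$$|\hat U_i-U_i|\le\frac4\kappa\Big(\max_{e\in\mathcal N}|X_i(e)|+f\Big).$$
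Take a union bound in (5) over $e$, or over $(i,e)$, and integrate the tail. This proves (a).

Part (b) is trivial if $\delta\ge\lambda/2$. Otherwise $a\ge\lambda/2$ and $|b-az|\le2\delta$, so $|b/a-z|\le4\delta/\lambda$. Projection does not increase this distance. ∎

## Appendix B: Proof of Lemma 4

**Case (a).** Fix a unit vector $e$. The first $\lfloor\Delta V\rfloor$ candidates all hold $e$ or all hold $-e$, with equal probability, and the others hold $0$. Withhold the packets of these $\lfloor\Delta V\rfloor$ candidates throughout the window. An observer's output is independent of the sign, so its expected error is at least $\lfloor\Delta V\rfloor/V\ge\Delta-1/V$.

**Setup for the other cases.** Let $\mathbb P_\theta$ be the experiment with parameter $\theta$, and put $m_\theta=n\Delta\theta/V$. Then
$$\mathbb E_\theta|\bar\xi-m_\theta|\le\sqrt{\Delta/V}\le\Delta/128+32/V.$$
It suffices to show that $\mathbb E_\theta|z-m_\theta|\ge\Delta/64$ on average over $\theta$.

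For a private algorithm, let $\Lambda_j$ be the product of the conditional likelihood ratios of agent $j$'s packets, for input $\theta$ against input $0$. Fix the scheduler and the other inputs. All other factors of the transcript's law cancel, so $\Lambda_j$ is the likelihood ratio of the whole transcript. It is therefore a martingale of mean 1 when $\xi_j=0$, and privacy gives
$$|\Lambda_j-1|\le e^{\varepsilon'}-1\le2\varepsilon'\quad\text{almost surely.}\tag{6}$$
For a fixed scheduler, the transcript with parameter $\theta$ has density $\prod_{j\le n}(1-\Delta+\Delta\Lambda_j)$ relative to the all-zero input.

**Case (b).** Deliver every packet in the next round. Let $\theta$ be uniform on a maximal $\frac14$-separated subset of $\mathbb B$, which has at least $4^m$ points. Write $\mathbb E^{(j)}$ for expectation under $\mathbb P_\theta$ with $\xi_j$ set to $0$. Using $\ln(1+x)\le x$ and (6),
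$$\begin{aligned}\mathrm{KL}(\mathbb P_\theta\Vert\mathbb P_0)&\le\Delta\sum_j\mathbb E_\theta(\Lambda_j-1)
=\Delta\sum_j\mathbb E^{(j)}\big[(1+\Delta(\Lambda_j-1))(\Lambda_j-1)\big]\\
&=\Delta^2\sum_j\mathbb E^{(j)}(\Lambda_j-1)^2\le4V\Delta^2\varepsilon'^2\le m/4.\end{aligned}$$
By Fano's inequality, any guess of $\theta$ fails with probability at least
$$1-\frac{m/4+\ln2}{m\ln4}\ge\frac14.$$
The points $m_\theta$ are $\Delta/8$-separated. Thus $|z-m_\theta|\ge\Delta/16$ with probability at least $1/4$, as required.

**Cases (c)–(e).** Let $\theta$ be $0$ or a fixed unit vector $e$, with equal probability. Divide the window into blocks of $D$ rounds. Hold the packets of each block until the first round of the next block. At most $R$ blocks are delivered inside the window, and the last block is delivered just after it.

Let $Q^0_{j,k}$ and $Q^e_{j,k}$ be the conditional laws of candidate $j$'s packets in block $k$, for inputs $0$ and $e$. Both are determined by what $j$ has sent and received. Given the past, the agents' blocks are independent in either experiment. Candidate $j$'s block has law $Q^0_{j,k}$ under $\mathbb P_0$. Under $\mathbb P_e$ it has law
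$$\bar Q_{j,k}=(1-\pi_{j,k})Q^0_{j,k}+\pi_{j,k}Q^e_{j,k},$$
where $\pi_{j,k}$ is the posterior probability that $\xi_j=e$. This posterior also depends only on what $j$ has sent and received.

*The schedulers.* Let $a_0$ and $a_e$ be densities of $Q^0_{j,k}$ and $\bar Q_{j,k}$ relative to their sum, evaluated at the realized block. In experiment $\theta$, the scheduler delivers the block of a candidate not yet silenced with probability $\min\{a_0,a_e\}/a_\theta$, independently across candidates. Otherwise it requests to *silence* that candidate, which means withholding this block and all its later packets until the window closes. Observers are never silenced.

If the total number $N$ of requests exceeds $f$, the scheduler gives up: it grants none of the current requests and makes no more. Assumption 3 therefore always holds.

*Indistinguishability.* In both experiments a delivered block has the same subprobability law, namely $\min\{Q^0_{j,k},\bar Q_{j,k}\}$, and the remaining mass is the probability of a request. For an unsilenced candidate, this law is determined by the delivered packets. By induction, the delivered history has the same subprobability law in both experiments on the event that the scheduler has not given up.

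Suppose that $\mathbb E_0N\le f/4$. Then this event has probability at least $3/4$, so the two laws of an observer's output share mass at least $3/4$. Hence
$$\mathbb E_0|z|+\mathbb E_e|z-m_e|\ge\tfrac34|m_e|\ge\tfrac38\Delta,$$
which suffices.

*The number of requests.* Given the past, candidate $j$ triggers a request in block $k$ with probability at most
$$\mathrm{TV}(Q^0_{j,k},\bar Q_{j,k})=\pi_{j,k}\,\mathrm{TV}(Q^0_{j,k},Q^e_{j,k}).\tag{7}$$
For a private algorithm, let $\Lambda_{j,k}$ be the likelihood ratio for input $e$ after $k$ blocks. Then
$$\pi_{j,k}=\frac{\Delta\Lambda_{j,k-1}}{1-\Delta+\Delta\Lambda_{j,k-1}}\le2\Delta\Lambda_{j,k-1}.$$

In case (c), (7) is therefore at most $\Delta\,\mathbb E_0[\,|\Lambda_{j,k}-\Lambda_{j,k-1}|\mid\text{past}]$. Martingale increments are orthogonal, so Cauchy–Schwarz and (6) give
$$\mathbb E_0N\le\Delta\sum_j\Big(R\sum_k\mathbb E_0(\Lambda_{j,k}-\Lambda_{j,k-1})^2\Big)^{1/2}\le2V\Delta\varepsilon'\sqrt R\le f/4.$$

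In case (d), $\mathrm{TV}(Q^0_{j,k},Q^e_{j,k})$ is at most the sum of the $\varepsilon_t$ in block $k$, and $\mathbb E_0\pi_{j,k}\le2\Delta$. Thus $\mathbb E_0N\le2V\Delta\varepsilon'\le f/4$.

In case (e), both laws are point masses. Under $\mathbb P_0$, $\pi_{j,k}$ equals $\Delta$ up to and including the first block in which they differ, and equals $0$ afterwards. Thus $\mathbb E_0N\le V\Delta\le f/4$. ∎

## Appendix C: Proof of Theorem 1

**Upper bound.** By Lemma 2(b), the sums $H_j=\sum_rh_{j,r}$ are i.i.d. They lie in $[0,3\eta R/2]$, and their mean is
$$\bar H=\eta\sum_{r=1}^R\mathbb P(|S^\circ_{r-1}|<K)\ge\eta R\,(1-R/K^2)\ge\eta R/2.$$
With deterministic inputs,
$$U_i-\bar H\sum_ju_j=\sum_j(H_j-\bar H)u_j-\sum_{j,r}(1-w_{ij,r})h_{j,r}u_j.$$
By Assumption 3, at most $f$ weights vanish at each step. The right side therefore has root mean square at most $\frac32\eta R(\sqrt V+f)$.

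The first $m+1$ coordinates of $\bar H\sum_ju_j$ equal $\lambda(1,\bar\xi)$, where $\lambda=V\bar H/\sqrt2\ge\eta VR/3$. Lemma 3 and $1/\eta\le9\sqrt R/\varepsilon$ give
$$(\mathbb E|z_i-\bar\xi|^2)^{1/2}\le C\,\frac{\sqrt{mVR}+f+\eta R(\sqrt V+f)}{\eta VR}\le C\rho(\varepsilon,R).$$
The error is also at most 2.

**Lower bound.** Apply Lemma 4 with $n=\lceil V/2\rceil$, $s=T+1$ and $\Delta=\min\{1,\rho\}/24$. One of the three terms of $\rho$ is at least $\rho/3$, so one of (a)–(c) holds. Since $\Delta\ge V^{-1/2}/24$ and $V$ is large, (4) is at least $\Delta/256$. ∎

**The variant in Remark 4.** Let $\gamma$ be the standard Gaussian law on $\mathbb R^{m+2}$ and $A(u,y)=\operatorname{sign}\langle u,y\rangle$. Broadcast $Y_{j,r}$ itself. Let $\hat U_i$ be $\sqrt{\pi/2}$ times the sum of the received packets of weight 1.

Lemma 2 is unchanged, and $\mathbb E[Y_{j,r}\mid\text{past}]=\sqrt{2/\pi}\,h_{j,r}u_j$. Conditional densities are at most $3/2$, so the martingale part has root mean square $O(\sqrt{mVR})$. For a fixed $e\in\mathcal N$ and a fixed set $J$ of at most $f$ packets, successive conditioning gives
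$$\mathbb E\exp\Big(x\sum_J\langle e,Y\rangle\Big)\le(3/2)^f\exp(x^2f/2).$$
There are at most $5^{m+2}(VR+1)^f$ pairs $(e,J)$. By a union bound, the sum of the missing packets has root mean square $O(\sqrt{mf}+f\sqrt{\ln(VR)})$. The rest of the proof is unchanged.

## Appendix D: Proof of Theorem 2

Use the norm $\|x\|^2=\frac1V\sum_i|x_i|^2$. The pseudogradient is $\mu$-strongly monotone and $2G$-Lipschitz, so the projected step with the exact aggregate contracts by $q_0$. Put $d_k=(\mathbb E\|x^k-x^*\|^2)^{1/2}$. Applying Theorem 1 conditionally on the past gives
$$d_k\le q_0d_{k-1}+Cp_k^{-3/2}\rho(\varepsilon,R).$$
Consequently,
$$d_N\le2q_0^N+C\rho\sum_{k\le N}q_0^{(N-k)/4}\le2q_0^N+C\rho.$$
If $R\ge C\ln V$, then $q_0^N\le V^{-1/2}\le\rho$. Also $d_N\le2$.

For the lower bound, use Example 1 with the experiment of Appendix C. By (3), an observer's error is $\frac16|(-6x_i)-\bar\xi|$. At least a third of the agents are observers. ∎

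## Appendix E: Proofs of Theorem 3 and Corollary 1

**Upper bound.** Let $\nu$ be the law of the costs. The map $\bar M=\mathbb EM$, with $M$ as in (2), is a $q$-contraction of $\mathbb B$. Call its fixed point $z^\circ$. Then $\mathbb E\Phi(z^\circ)=z^\circ$, and strong monotonicity of $I-\Phi$ gives
$$\mathbb E|z^*-z^\circ|\le\mu^{-1}\mathbb E|\Phi(z^\circ)-z^\circ|\le\mu^{-1}V^{-1/2}.\tag{8}$$

Consider step $r$ of call $k$, and fix the transcript so far. It determines every $z_{j,k-1}$. Regard the current values of $S_j$, $L_j$ and $u_j$ as functions of agent $j$'s cost. By Lemma 2(a), the posterior law of that cost is $L_j\,d\nu/\bar L_{j,r}$, where
$$\bar L_{j,r}=\int L_j\,d\nu\in[\tfrac23,\tfrac43].$$
The likelihood $L_j$ cancels the denominator of $h_{j,r}$, so
$$\mathbb E[h_{j,r}u_j\mid\mathcal F_{r-1}]=\frac\eta{\bar L_{j,r}}\int\mathbf 1\{|S_j|<K\}\,u_j\,d\nu.\tag{9}$$
The integral is against the prior, whatever the scheduler has learned. This is why the term $\alpha$ disappears.

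Removing the indicator changes (9) by at most $\eta\omega_{j,r}$, where $\omega_{j,r}=\nu\{|S_j|=K\}/\bar L_{j,r}$. By Lemma 2(b) and Azuma's inequality,
$$\mathbb E\omega_{j,r}=\mathbb E\big[\mathbf 1\{|S_j|=K\}/L_j\big]\le\mathbb P(|S_R^\circ|=K)\le2e^{-K^2/(2R)}\le2/V.$$

The first $m+1$ coordinates of $\int u_j\,d\nu$ are $(1,\bar M(z_{j,k-1}))/\sqrt2$. Hence those of $U_i$ are within $\eta\sum_{j,r}\omega_{j,r}$ of $\lambda_i(1,\zeta_i)$, where $\zeta_i$ is a convex combination of the points $\bar M(z_{j,k-1})$. With $R'=\lfloor R/N\rfloor$, the bound $f\le V/2$ gives
$$\lambda_i=\sum_{j,r}\frac{\eta\,w_{ij,r}}{\sqrt2\,\bar L_{j,r}}\ge\frac{\eta VR'}4.$$
Since $R'\ge cR/\ln V$ and $1/\eta\le C\sqrt{R\ln V}/\varepsilon$, Lemma 3 yields
$$\mathbb E\max_i|z_{i,k}-\zeta_i|\le C\,\frac{\sqrt{(m+\ln V)VR'}+f}{\eta VR'}+\frac CV\le C(\ln V)^{3/2}\rho_0.$$
Moreover, $|\zeta_i-z^\circ|\le q\max_j|z_{j,k-1}-z^\circ|$. Iterating and using $q^N\le1/V$ gives
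$$\mathbb E\max_i|z_{i,N}-z^\circ|\le C(\ln V)^{3/2}\rho_0.$$
Combine this with (8) and $|\varphi_i(z_{i,N})-x_i^*|\le G|z_{i,N}-z^*|$.

**Lower bound.** In Example 1, let all $V$ parameters be i.i.d., equal to $\theta$ with probability $\Delta$ and to $0$ otherwise. Agent $V$ holds $0$ with probability at least $1/2$, independently of the others. On this event, Lemma 4 applies with $n=V-1$ and $s=T+1$. Take $\Delta=\min\{1,\rho_0\}/16$, so that (b) or (c) holds, and use (3). The term $32/V$ is absorbed as in Appendix C. These schedulers do not depend on the realized costs.

**Corollary 1.** Repeat the lower-bound arguments of Theorems 1–3 using case (d) with $\Delta=\min\{1,\alpha/\varepsilon\}/8$. For deterministic algorithms, use case (e) with $\Delta=\alpha/4$. If $f=0$ there is nothing to prove. ∎

## Appendix F: Proof of Theorem 4

Define
$$s_1=\Big(\frac\sigma{\varepsilon v}\Big)^{1/2},\qquad s_2=\Big(\frac{\alpha\sqrt D}{\varepsilon v}\Big)^{2/5}.$$
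Then $\rho_{\rm on}=\min\{1,\ vD+vs_1+\min\{v\tilde\tau,\alpha+vs_2\}\}$.

**Upper bound.** Let $\bar\xi_k$ be the mean input in epoch $k\ge2$, and put $\bar\xi_1=0$. By Theorem 1,
$$\mathbb E|z_{i,k}-\bar\xi_{k-1}|\le\delta:=C\rho(\varepsilon',s/D).$$
Given the past, the independent times $t_i$ contribute a sampling error of mean at most $V^{-1/2}\le\delta$. Replacing each $z_{i,k}$ by $\bar\xi_{k-1}$ in the inputs costs at most $G\delta$. Thus
$$\mathbb E\Big|\bar\xi_k-\frac1s\sum_{t\in I_{k-2}}M_t(\bar\xi_{k-1})\Big|\le C\delta.$$

Let $P_k$ be the part of the path length accumulated in epochs $k-2$ to $k$. It also bounds the variation of $z^*$ there, and $\sum_kP_k\le3P$. For $d_k=\mathbb E|\bar\xi_{k-1}-z^*((k-2)s)|$, contraction gives
$$d_{k+1}\le qd_k+2P_k+C\delta.$$
In each round of epoch $k$, the mean action error is at most $G(\delta+d_k)+P_k$. Summing over epochs and using $P\ge1$ gives $\mathcal E\le C(vs+\delta)$. This is trivial if $s>T$. Since $1/\varepsilon'\le1+1/(\varepsilon s)$,
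$$\mathcal E\le C\Big(vs+\alpha+\sigma+\frac\sigma{\varepsilon s}+\frac{\alpha\sqrt D}{\varepsilon s^{3/2}}\Big).$$

Let $s$ be the least multiple of $D$ that is at least $\max\{D,s_1,s_2\}$. Then
$$\mathcal E\le C(\sigma+vD+vs_1+\alpha+vs_2).$$
If $\tilde\tau<\infty$, the assumptions also hold with $(D,f)$ replaced by $(\tilde\tau,0)$. Running the algorithm with these parameters gives $C(\sigma+v\tilde\tau+vs_1)$. Choose the better version, and note that $\mathcal E\le2$.

**Lower bound.** Use Example 1 with all feedback delays equal to $D$. Fix $s\le T$ and $\Delta\le\min\{1/2,vs/4\}$. In each of the $\lfloor T/s\rfloor$ complete windows of length $s$, draw a fresh experiment from Lemma 4 with $n=\lceil V/2\rceil$. Keep the parameters constant within each window, and set them to $0$ after the last one.

Condition on the data and transcript before a window. Changing one agent's parameter in the window changes $s$ costs and does not affect the law of the earlier transcript. The algorithm is therefore $\varepsilon s$-private in the window's inputs. Whenever Lemma 4 applies, (3) and (4) give average error at least $c\Delta-C/V$.

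The path length is at most $2/V$ times the total number of nonzero inputs. That number is either at most $VP/4$, or is dominated by a binomial variable with mean at most $VP/4$. By Chebyshev's inequality, the path length exceeds $P$ with probability at most $4/V$. Discarding these sequences changes the average error by at most $8/V$. Hence
$$\mathcal E^*\ge c\Delta-C/V.\tag{10}$$

It remains to show that $\mathcal E^*\ge c\min\{1,X\}-C\sigma$ for four values of $X$, which we may assume positive. Since $vT\ge1$, truncating a window length at $T$ does not change $\min\{1,vs\}$.

1. **$X=vD$.** Take $s=\min\{D,T\}$ and $\Delta=\min\{1/2,vs/4\}$. No cost from a window is revealed inside it. The construction of case (a) therefore works without withholding anything.

2. **$X=\min\{v\tilde\tau,\alpha\}$.** Use case (a) with $s=\min\{\tilde\tau,T\}$ and $\Delta=\min\{\alpha,vs/4\}$.

3. **$X=vs_1$.** If $s_1\le1$, item 1 applies. If $\varepsilon s_1\ge1$, then $X=\sigma/(\varepsilon s_1)\le\sigma$. Otherwise take $s=\lfloor\min\{s_1,T\}\rfloor$. Then $\varepsilon s\le1$ and $vs\le\sigma/(\varepsilon s)$, so case (b) applies with $\Delta=\min\{1/2,vs/4\}$.

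4. **$X=v\min\{\tilde\tau,s_2\}$.** If $\min\{s_2,T\}\le D$, item 1 applies. If $s_2>D$ and $\varepsilon s_2\ge1$, then $vs_2=\alpha\sqrt{D/s_2}/(\varepsilon s_2)\le\alpha$, and item 2 applies. Otherwise take $s=\lfloor\min\{s_2,\tilde\tau,T\}\rfloor\ge D$ and $R=\lfloor s/D\rfloor$. Then $\varepsilon s\le1$ and $vs\le\alpha/(\varepsilon s\sqrt R)$, so case (c) applies with $\Delta=\min\{1/2,vs/8\}$.

Communication delays equal 1 in items 1 and 3, and are at most $s\le\tilde\tau$ in items 2 and 4. All four constructions are thus admissible. The largest value of $\min\{1,X\}$ is at least $\rho_{\rm on}/4$, so (10) completes the proof. ∎

## Appendix G: Proof of Theorem 5

By Lemma 2(a), changing agent $j$'s data changes only its own factor in the transcript density. For one walk, the ratio is at most
$$\frac{1+\varepsilon/3}{1-\varepsilon/3}\le e^\varepsilon.$$
This proves the claim for Algorithms 1 and 3, which use one walk per agent. Algorithm 2 has one factor per call, and its budgets sum to $\varepsilon\sum_kp_k\le\varepsilon$.

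In Algorithm 4, every $z_{j,k}$ is a function of the transcript. Given the transcript, $F_{j,t}$ therefore affects only agent $j$'s factor in epoch $\lfloor t/s\rfloor+2$. That factor is an average, over the secret time, of $s$ numbers in $[1-\varepsilon'/3,1+\varepsilon'/3]$. Only one of them changes. The ratio is at most
$$1+\frac{2\varepsilon'/(3s)}{2/3}=1+\frac{\varepsilon'}s\le e^\varepsilon.\qquad∎$$

## References

[1] O. Odeyomi, T. Ogunfunmi and A. Laba, "Differentially private online distributed aggregative games with time-varying and non-identical communication and feedback delays," arXiv:2512.12344, 2025.

[2] J. Koshal, A. Nedić and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Oper. Res.*, 2016.

[3] S. Grammatico, F. Parise, M. Colombino and J. Lygeros, "Decentralized convergence to Nash equilibria in constrained deterministic mean field control," *IEEE Trans. Autom. Control*, 2016.

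[4] C. Dwork, F. McSherry, K. Nissim and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[5] M. Ye, G. Hu, L. Xie and S. Xu, "Differentially private distributed Nash equilibrium seeking for aggregative games," *IEEE Trans. Autom. Control*, 2022.

[6] Y. Wang and A. Nedić, "Differentially private distributed algorithms for aggregative games with guaranteed convergence," *IEEE Trans. Autom. Control*, 2024.

[7] M. Wang, X. Zong, J. Wang and J.-F. Zhang, "Differential privacy of initial histories in multi-agent consensus with communication delays," arXiv:2606.15135, 2026.

[8] A. Cheu, A. Smith and J. Ullman, "Manipulation attacks in local differential privacy," *IEEE S&P*, 2021.

[9] J. Acharya, Z. Sun and H. Zhang, "Robust testing and estimation under manipulation attacks," *ICML*, 2021.

[10] T. Ma, K. A. Verchand, T. B. Berrett, T. Wang and R. J. Samworth, "Estimation beyond missing (completely) at random," arXiv:2410.10704, 2024.

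[11] J. Duchi, M. Jordan and M. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, 2018.

[12] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," *COLT*, 2019.

[13] M. Luby, S. Micali and C. Rackoff, "How to simultaneously exchange a secret bit by flipping a symmetrically-biased coin," *FOCS*, 1983.

[14] R. Cleve and R. Impagliazzo, "Martingales, collective coin flipping and discrete control processes," manuscript, 1993.

[15] J. Aspnes and M. Herlihy, "Fast randomized consensus using shared memory," *J. Algorithms*, 1990.

[16] R. Rogers, A. Roth, J. Ullman and S. Vadhan, "Privacy odometers and filters: Pay-as-you-go composition," *NeurIPS*, 2016.

[17] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Adv. Math.*, 1979.

[18] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM J. Comput.*, 2006.

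[19] R. Bassily and A. Smith, "Local, private, efficient protocols for succinct histograms," *STOC*, 2015.

[20] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, 2011.

[21] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, "Preserving statistical validity in adaptive data analysis," *STOC*, 2015.
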